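# A shorter convergence proof for gradient algorithms that find common Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of a theorem of Liberzon and Tempo. If a finite family of linear systems has a quadratic common Lyapunov function, their gradient iterations find one in finitely many steps, provided that every system is revisited infinitely often. The argument also gives finite convergence with probability one for a compact family that has such a function and is sampled independently with full support.

## 1 Introduction

A linear switched system is stable under arbitrary switching when its subsystems have a quadratic Lyapunov function in common. Liberzon and Tempo [8] compute such a function by testing one Lyapunov inequality at a time and taking a gradient step whenever the test fails. Each step may be followed by a projection onto the nonnegative definite matrices. Their main theorem states that, for a finite family admitting a solution, this procedure reaches one in finitely many steps if every inequality is tested infinitely often.

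The proof in [8] follows Polyak and Tempo [11] and uses an argument due to Polyak [10]: the solution set contains a ball of radius $r$, and each correction lowers the squared distance to its center by at least $r^2$. To obtain this decrease, one removes the projection by the supporting hyperplane theorem, expands a squared norm, splits and estimates the cross term, and substitutes the step-size. Later treatments work with abstract operators and verify the decrease by similar expansions; see [3, Lemma 1 and Corollary 1] and [7, Lemma 3.1], which build on [5, 10]. Bauschke and Tung [2] recently gave a very short proof for a related method. It requires a point where all constraint functions are negative, so it does not cover the nonnegative functionals allowed in [8].

We keep Polyak's ball and his use of convexity, and replace the remaining calculation by one observation. In suitable orthonormal coordinates, *the gradient step and the projection both move coordinates toward those of the center without passing them*. The gradient step moves one coordinate by at least $r$, and the projection moves some diagonal entries. The decrease can then be read off from a sum of squares, with no cross term to estimate and no theorem about projections. The theorem and the decreasing quantity are not new. What we simplify is the proof that this quantity decreases.

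The ingredients have classical sources. Viewing a correction as motion along the normal of a separating hyperplane goes back to Agmon [1] and Motzkin and Schoenberg [9]. Centering the argument at a large multiple of a strict solution is the device of Ridgway's perceptron proof; see [2, 4]. Comparing entries in an eigenbasis is the usual way to identify the nearest nonnegative definite matrix [6]. We treat finite families first and compact families afterwards.

## 2 Setting and notation

We work with real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and Frobenius norm $\|X\|$. Matrix inequalities refer to definiteness. The projection $Y^+$ is obtained from $Y$ by replacing its negative eigenvalues with zero and keeping its eigenvectors.

Let $\mathcal A=\{A_p:p\in\mathcal P\}$ be a nonempty compact set of real $n\times n$ matrices, not necessarily symmetric. The main case is $\mathcal P=\{1,\dots,N\}$. As in [8], our standing assumption is that some $S>0$ satisfies

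$$SA+A^TS<0\qquad\text{for all }A\in\mathcal A. \tag{1}$$

Given $Q>0$, the task is to find an element of

$$\mathcal L:=\{P=P^T:\ PA+A^TP+Q\le0\ \text{ for all }A\in\mathcal A\}.$$

## 3 The algorithms

Let $f$ be a real-valued, convex, differentiable function of a symmetric matrix, such that $f(R)\le0$ exactly when $R\le0$. Put $v(P,A):=f(PA+A^TP+Q)$. Fix any $r>0$, any $\alpha\in[0,1]$, any symmetric $P_0$, and a schedule $h:\{0,1,\dots\}\to\mathcal P$.

At step $k$, let $v_k:=v(P_k,A_{h(k)})$ and let $G_k$ be the gradient of $v(\cdot,A_{h(k)})$ at $P_k$, taken in the space of symmetric matrices. Since this function is convex,

$$v(X,A_{h(k)})\ge v_k+\langle G_k,X-P_k\rangle\qquad\text{for all symmetric }X. \tag{2}$$

If $v_k\le0$, set $P_{k+1}:=P_k$. Otherwise step $k$ is called a *correction*. Its direction and length are given by

$$U_k:=\frac{G_k}{\|G_k\|},\qquad s_k:=\frac{\alpha v_k}{\|G_k\|}+r,$$

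and the two algorithms are

$$P_{k+1}:=P_k-s_kU_k \tag{3}$$

and

$$P_{k+1}:=(P_k-s_kU_k)^+. \tag{4}$$

These are algorithms (4) and (6) of [8], whose step-size is $\mu_k=s_k/\|G_k\|$. The proof below includes the fact that $G_k\ne0$ at a correction.

## 4 Deterministic convergence for finite families

The following is Theorem 1 of [8].

**Theorem 1** *Let $\mathcal P=\{1,\dots,N\}$, assume (1), and suppose that $h$ takes every value infinitely often. Then each of the algorithms (3) and (4) is well defined and gives $P_{k^*}\in\mathcal L$ for some $k^*$.*

PROOF. For $P=tS+Z$ we have

$$PA+A^TP+Q=t\,(SA+A^TS)+(ZA+A^TZ+Q).$$

Over $A\in\mathcal A$ and symmetric $Z$ with $\|Z\|\le r$, the first bracket is uniformly negative definite and the second is bounded. So for a large $t>0$, the closed ball of radius $r$ about $P^*:=tS>0$ lies in $\mathcal L$.

*The gradient step.* Let step $k$ be a correction. Taking $X=P^*$ in (2) shows that $G_k\ne0$. Now take $X=P^*+rU_k\in\mathcal L$. The left side of (2) is nonpositive, and division by $\|G_k\|$ gives

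$$\langle U_k,P_k-P^*\rangle\ \ge\ \frac{v_k}{\|G_k\|}+r\ \ge\ s_k\ \ge\ r .$$

Thus subtracting $s_kU_k$ lowers the coordinate of $P_k-P^*$ along $U_k$ by at least $r$ and leaves it nonnegative. The square of this coordinate therefore drops by at least $r^2$. The part orthogonal to $U_k$ is unchanged, so the squared distance to $P^*$ also drops by at least $r^2$.

*The projection.* Write all matrices in an orthonormal eigenbasis of $P_k-s_kU_k$; this preserves the Frobenius norm. The projection only raises negative diagonal entries to zero. The corresponding entries of $P^*$ are positive, so the distance to $P^*$ does not increase.

*Conclusion.* Either algorithm therefore makes at most

$$M:=\left\lfloor \|P_0-P^*\|^2/r^2\right\rfloor \tag{5}$$

corrections. From some step on, the iterate is constant and passes every test. Every index is tested again, so this iterate lies in $\mathcal L$. $\square$

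**Remark 1** If every $N$ consecutive steps test all indices, as in the cyclic schedule, we recover the bound $k^*\le NM$ of [8]. Indeed, one of the first $M+1$ blocks of $N$ steps contains no correction, and the iterate at the start of that block lies in $\mathcal L$. This bound needs a restriction on the schedule, which is left implicit in [8]: revisitation alone allows the test of a violated inequality to be postponed arbitrarily long.

**Remark 2** The proof uses $G_k$ only through (2). Hence $f$ need not be differentiable, and any subgradient of $v(\cdot,A_{h(k)})$ at $P_k$ may be used. Besides $f(R)=\|R^+\|^2$, this covers the other functional proposed in [8], namely $f(R)=\lambda_{\max}(R)$, even at multiple eigenvalues.

## 5 Extension: probabilistic convergence for compact families

The derivation of (5) applies to every schedule and every compact $\mathcal A$, since compactness supplies the uniform bounds used to choose $t$. Randomness is needed only to ensure that enough tests are made. As in [7], we check this for the schedule alone, without conditioning on the iterates.

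**Theorem 2** *Let $\mathcal A$ be compact and assume (1). Draw $A_{h(0)},A_{h(1)},\dots$ independently from a distribution on $\mathcal A$ that gives positive probability to every nonempty relatively open subset. Then, with probability one, each of the algorithms (3) and (4) gives $P_{k^*}\in\mathcal L$ for some $k^*$.*

PROOF. Fix a countable base of nonempty relatively open subsets of $\mathcal A$. The probability that a given member is missed by all draws after a given time is zero. Taking a countable union, we see that almost surely every tail of the sequence $(A_{h(k)})$ is dense in $\mathcal A$.

By (5), the iterates are eventually equal to a matrix $P$ that satisfies $PA+A^TP+Q\le0$ for all $A$ in some tail. This condition is closed in $A$. It therefore holds on all of $\mathcal A$ when the tail is dense. $\square$

This is Theorem 2 of [8]. There the hypothesis is phrased by requiring that the matrices be Hurwitz and that $\mathcal L$ be nonempty, which implies (1). To see this, take $S\in\mathcal L$ and $A\in\mathcal A$. Along every nonzero solution of $\dot x=Ax$, the function $x^TSx$ decreases strictly to zero, so $S>0$.

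## 6 Concluding remarks

The proof covers both algorithms of [8], every admissible $f$, every symmetric initial matrix, and all $r>0$ and $0\le\alpha\le1$. Its only input from convex analysis is the tangent inequality (2). It does not use the formula for the gradient of $v$, an explicit perturbation bound for Lyapunov inequalities, or the nearest-point property of the projection.

The argument also explains the step-size. The tangent function in (2) vanishes on a hyperplane at distance $v_k/\|G_k\|$ from $P_k$, and $P^*$ lies at least $r$ beyond that hyperplane. Any step length between $r$ and $v_k/\|G_k\|+r$ makes definite progress without passing $P^*$, and $\alpha$ selects a point of this interval.

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:382–392, 1954.

[2] H. H. Bauschke and T. T. Tung. Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265, 2026.

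[3] H. H. Bauschke, C. Wang, X. Wang, and J. Xu. On the finite convergence of a projected cutter method. *J. Optim. Theory Appl.*, 165:901–916, 2015. Numbering as in arXiv:1405.2877.

[4] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26:229–235, 1970.

[5] G. Crombez. Finding common fixed points of a class of paracontractions. *Acta Math. Hungar.*, 103:233–241, 2004.

[6] N. J. Higham. Computing a nearest symmetric positive semidefinite matrix. *Linear Algebra Appl.*, 103:103–118, 1988.

[7] V. I. Kolobov, S. Reich, and R. Zalas. Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. arXiv:1905.05660, 2019.

[8] D. Liberzon and R. Tempo. Gradient algorithms for finding common Lyapunov functions. arXiv:math/0206191, 2002.

[9] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.

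[10] B. T. Polyak. Random algorithms for solving convex inequalities. In D. Butnariu, Y. Censor, and S. Reich, editors, *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 409–422. Elsevier, 2001.

[11] B. T. Polyak and R. Tempo. Probabilistic robust design with linear quadratic regulators. *Systems Control Lett.*, 43:343–353, 2001.
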